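# A sharp penalty threshold for the convergence time of a Winner-Take-All network on planar traveling salesman problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential Winner-Take-All (WTA) network $\mathcal N_1$ of Xu, Jin, Leung, Leung and Wong finds a valid traveling salesman tour in one iteration when its penalty exceeds an explicit bound $d_c$. In practice it is run with the penalty $pd_c$, where $p<1$. For every large $n$, we construct $n$ cities in the Euclidean plane, with integer coordinates of $O(n)$ bits, and an initial state from which $\mathcal N_1$ needs $2^{\Omega(n)}$ iterations. The same example works for all $2^{-n}\le p\le 1-2^{-n}$ and for every order of updating the columns, and the run ends in a valid tour. We also prove that, for each fixed rational $p\in(0,1)$, it is PSPACE-complete to decide whether the cyclically updated network takes a given state of a planar instance to a valid tour. Both results concern specially chosen initial states.

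*Keywords:* Automata network; Winner-Take-All; Traveling salesman problem; Convergence time; PSPACE-completeness

## 1. Introduction

The traveling salesman problem (TSP) has served as a test of neural optimization since the work of Hopfield and Tank [6]. Their network minimizes tour length plus penalties for violated constraints, and it often stops in states that are not tours [14]. Xu et al. [15] enforced half of the constraints by letting the cities compete for each position of the tour. Tang, Tan and Yi [12] studied a similar columnar model.

Two bounds on the running time of the resulting network $\mathcal N_1$ are given in [15]. Theorem 4 there is an energy bound that depends on the numerical size of the weights. Theorem 5 says that one iteration produces a tour if the penalty $A$ exceeds a quantity $d_c$. The authors suggest that $d_c$ may be an overestimate, and they use $A=pd_c$ with $p=0.36$ or $0.40$ in their experiments with $\mathcal N_1$. This raises the question of how far $p$ can be lowered before fast convergence is lost.

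Much is known when the weights may be chosen freely. Symmetric threshold networks can have exponential transients [2,3], even under every update order, and their outcome is PSPACE-hard to predict [11]. Exponential ascents occur for path-structured constraints [7], and all ascents can be exponential for very sparse constraints [4,8]. These constructions do not apply here, because all weights of a planar TSP network are determined by $2n$ coordinates and one penalty.

For the TSP itself, the closest results concern 2-opt. Englert, Röglin and Vöcking [1] gave planar instances on which *some* improving sequence is exponential. Heimann, Hoang and Hougardy [5] made *every* improving sequence exponential, using general metric distances. In clustering, Lloyd's method can be exponential in the plane [13], while the PSPACE-hardness results of [9,10] do not fix the dimension.

We show that in the worst case $p$ cannot be lowered to any constant in $(0,1)$. From a suitable initial state, $\mathcal N_1$ needs $2^{\Omega(n)}$ iterations on a planar instance, whatever the order of the columns. Predicting whether it will output a tour from a given state is PSPACE-complete. We know of no earlier superpolynomial bound for this network on any class of TSPs. The columns may be chosen arbitrarily, but each update must select the best city, as the WTA rule prescribes.

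The scheme in which each level runs the next one twice and waits for it to finish is known; see [5,8]. We also use the paraxial approximation of geometric optics. The new ingredient is a way to realize calls, returns and memory with Euclidean distances in the plane.

Section 2 defines the network and a class of recursive programs. Section 3 shows how a polygonal chain executes such a program. Section 4 embeds the chain in a TSP and derives the two results.

## 2. The network and the programs

### 2.1. The WTA-type network $\mathcal N_1$

Take $n\ge3$ distinct cities in the plane, with Euclidean distance $d$. A column-feasible state assigns a city $v_j$ to each column $j\in\mathbb Z_n$. It is a *tour* if the $v_j$ are distinct. A city assigned to no column is *vacant*. Define the *detour*

$$\delta(a,z,b)=d(a,z)+d(z,b)-d(a,b).$$

It lies between $0$ and $2\min\{d(a,z),d(z,b)\}$. With the weights of [15, Theorem 5(i)], the network is the following.

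**Definition 1.** An *update* of column $j$ replaces $v_j$ by a city $z$ of least *cost*

$$\delta(v_{j-1},z,v_{j+1})+A\cdot\#\{l\ne j:v_l=z\}. \tag{1}$$

Ties go to the old winner, and otherwise to the least index. An update that changes the state is a *move*. An *order* is a sequence of columns in which each occurs infinitely often, and an *iteration* consists of $n$ consecutive updates.

Every move decreases the energy $\sum_j d(v_j,v_{j+1})+A\cdot\#\{j<l:v_j=v_l\}$. Hence every order leads to a stable state.

The bound $d_c$ is the largest change in $d(a,z)+d(z,b)$ caused by replacing $z$. It equals twice the diameter of the instance. Throughout, $A=pd_c$.

**Remark 1.** The one-iteration bound of [15] for $p>1$ also holds for $p=1$. A city not used by another column costs at most $d_c-d(v_{j-1},v_{j+1})$. A city used by another column costs at least $d_c$, and strictly more if $v_{j-1}=v_{j+1}$. So one pass through the columns yields a stable tour.

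### 2.2. Recursive programs

**Definition 2.** A *program* has a state set $Q=\{1,\dots,N\}$, divided into *read*, *call* and *final* states. It specifies

- a state $\mathrm{next}(q,f)>q$ for each read state $q$ and final state $f$;
- read states $\mathrm{start}(c)$ and $\mathrm{next}(c)$ for each call state $c$, with $\mathrm{next}(c)>c$;
- an initial read state $q_{\rm in}$ and an accepting final state $f^+$.

The input is a word $f_1\cdots f_m$ of final states, $m\ge2$. Initially *level* $i$ holds $f_i$. The procedure $\mathrm{Run}(i,q)$ acts as follows.

- If $q$ is final, it stores $q$ at level $i$ and returns.
- If $q$ is a read state, it performs $\mathrm{Run}(i,\mathrm{next}(q,f))$, where $f$ is the state held by level $i+1$.
- If $q$ is a call state, it performs $\mathrm{Run}(i+1,\mathrm{start}(q))$ and then $\mathrm{Run}(i,\mathrm{next}(q))$.

Each read or call is a *step*. The word is *admissible* if $\mathrm{Run}(1,q_{\rm in})$ never reaches a call state at level $m-1$. The run then terminates, since $\mathrm{next}$ increases the state and the depth is bounded. The word is *accepted* if level 1 holds $f^+$ at the end.

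## 3. Theory of the planar chains

Fix a program and an admissible word. In this section we work in an auxiliary plane with coordinates $(t,y)$. Let $t_a<t_z<t_b$, and let $\eta(z)$ be the vertical distance from $z$ to the line $ab$. Put

$$F(a,z,b)=\eta(z)^2\left(\frac1{t_z-t_a}+\frac1{t_b-t_z}\right). \tag{2}$$

Given a finite point set, the *winner* between $a$ and $b$ is the point that minimizes $F$ among those with $t_a<t_z<t_b$. Section 4 shows that this rule can be realized by (1).

### 3.1. Architecture

Let $M$ be a large integer. Asymptotic notation in Section 3 refers to $M\to\infty$, with constants depending only on $N$. Set

$$t_{i,k}=M^{(4N+3)i+k}\quad(0\le k\le 2N+1),\qquad w=M^{-(2N+1)}.$$

We use four families of points. The subscript of a point is its level.

**(A)** For $1\le i<m$ and $q\in Q$, take

$$S_i(q)=(t_{i,2q-1},\,Ni+q),\qquad W_i(q)=(t_{i,2q},\,Ni+q).$$

Level $m$ has only $S_m(f_m)$ and $W_m(f_m)$, given by the same formulas. Level 0 has one formal state $0$, which is not a call state, with $S_0(0)=(\frac12,0)$ and $W_0(0)=(1,0)$.

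**(B)** For $2\le i<m$ and each call state $c$, put $\chi=N(i-1)+c$ and take

$$E_i(c)=(t_{i,0},\chi+w),\qquad E_i^*(c)=(t_{i,0},\chi+2w),$$

$$I_i(c)=(t_{i,2\,\mathrm{start}(c)},\chi),\qquad J_i(c)=(t_{i,2N+1},\chi).$$

**(C)** Let $q$ be a state of level $i$, $0\le i<m$. Let $Z_i(q)$ consist of all $S$ and $E$ points of level $i+1$, together with $E^*_{i+1}(q)$ if that point exists. For each $z\in Z_i(q)$, take the point $R_i(q,z)$ with abscissa $t_{i,2N+1}$ on the line through $S_i(q)$ and $z$.

**(D)** Certain members of $Z_i(q)$ are *triggers* of $q$. For each trigger $z$, take a further point $U_i(q,z)$ on the same line.

- The triggers of a read state $q$ are the points $S_{i+1}(f)$ with $f$ final. The abscissa of $U$ is $t_{i,2\,\mathrm{next}(q,f)}$.
- The trigger of a call state $c$ is $E_{i+1}(c)$, if it exists. The abscissa of $U$ is $t_{i,2\,\mathrm{next}(c)}$.
- The trigger of state $0$ is $S_1(f^+)$. The abscissa of $U$ is $M$.

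Final states have no triggers. There are $O(m)$ points in all.

Each level below $m$ will carry three columns. The first records the program state. The second is a barrier that the first cannot pass. The third aligns itself with the next level, and when it points at a trigger, the barrier advances to a $U$ point.

We need some facts about the slope $\sigma_z$ of the line from $S_i(q)$ to $z\in Z_i(q)$. If $z$ is an $S$ point, then $\sigma_z=(\nu+o(1))/t_z$ for a positive integer $\nu\le2N$. If $z=E_{i+1}(c)$ with $c\ne q$, the same holds with $\nu=c-q$. For $E_{i+1}(q)$ and $E^*_{i+1}(q)$, the slopes are $(1+o(1))w/t_z$ and $(2+o(1))w/t_z$. Different points $z$ thus give different leading terms, so

$$0<|\sigma_z|=O(1/t_z),\qquad |\sigma_z-\sigma_{z'}|=\Omega(|\sigma_z|)\quad(z'\ne z). \tag{3}$$

In particular, the heights of $R_i(q,z)$ and $U_i(q,z)$ differ from that of $S_i(q)$ by $O(t_{i,2N+1}/t_{i+1,0})=O(w/M)$.

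Call the integer nearest to the height of a point its *color*. Every point with the color of $S_i(q)$ lies on a line through $S_i(q)$ whose slope is $0$ or one of the $\sigma_z$. By (3), these lines are distinct, and so are all the listed points.

### 3.2. Local competition

**Lemma 1.** *If $M$ is large enough, depending only on $N$, the following winners are unique.*

| Rule | Left point $a$ | Right point $b$ | Winner |
|---|---|---|---|
| 1 | $J_{i-1}(\cdot)$, or $R_{i-1}(q',\cdot)$ with $q'$ not a call state | any point with abscissa $t_{i,2q}$, $q\in Q$ | $S_i(q)$ |
| 2 | $R_{i-1}(c,\cdot)$, $c$ a call state, $i<m$ | a $W$ or $U$ point of level $i$ | $E_i^*(c)$ |
| 3 | $R_{i-1}(c,\cdot)$ | $I_i(c)$ | $E_i(c)$ |
| 4 | $S_i(q)$ | $R_i(q,z)$, $z$ a trigger of $q$ | $U_i(q,z)$ |
| 5 | $S_i(q)$ | any other $R$ or $J$ point of level $i$ | $W_i(q)$ |
| 6 | $E_i(c)$ or $E_i^*(c)$ | an $R$ or $J$ point of level $i$ | $I_i(c)$ |
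| 7 | $W_i(q)$ or $U_i(q,z)$ | $z\in Z_i(q)$ | $R_i(q,z)$ |
| 8 | $I_i(c)$ | an $S$ point of level $i+1$ | $J_i(c)$ |

**Proof.** A candidate with abscissa $t$ satisfies $2t_a\le t\le t_b/M$. Hence $F=\Theta(\eta^2/t)$.

Let $\chi$ be the color of $a$. All relevant height differences are $O(1)$, so the line $ab$ has height $\chi+o(1)$ at $t$. A candidate of color other than $\chi$ therefore has

$$F=\Theta(1/t)=\Omega(M/t_b). \tag{4}$$

*Rule 1.* No candidate has color $\chi$. By (4), the largest available abscissa wins. The only point there is $S_i(q)$.

In each other case we show that the stated point has $F=O(1/t_b)$ and beats the other candidates of color $\chi$. By (4), this suffices.

*Rule 2.* The candidates of color $\chi$ are $E$, $E^*$ and possibly $I$. The color of $b$ is $\chi+\nu$ with $\nu\ge1$. Since $t/t_b\ge Mw$, the line $ab$ passes above each of these candidates by $(\nu+o(1))t/t_b$. Thus $F=\Theta(t/t_b^2)$, and $E$ and $E^*$ beat $I$. Of these two, $E^*$ is nearer to the line.

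*Rule 3.* The candidates of color $\chi$ are $E$ and $E^*$. The line has height $\chi+O(w/M)$, so $E$ is nearer. It has $F=O(w^2/t_{i,0})=O(1/t_b)$.

*Rule 4.* The point $U_i(q,z)$ is the only candidate on the line $ab$.

*Rule 5.* Let $\sigma$ be the slope of $ab$. Either $\sigma=\sigma_{z'}$ for a nontrigger $z'$, or $b$ has another color and $|\sigma|=\Theta(1/t_b)$. In both cases (3) gives $0<|\sigma|=O(1/t_b)$, and $|\sigma-\sigma_z|=\Omega(|\sigma|)$ for every trigger $z$. So $W$ has $F=\Theta(\sigma^2t_W)=O(1/t_b)$. Each $U_i(q,z)$ has $F=\Omega(\sigma^2t_U)$, and $t_U\ge Mt_W$.

*Rules 6 and 8.* The stated point is the only candidate of color $\chi$. It has $\eta=O(t/t_b)$, where in rule 6 we use $w=t_{i,0}/t_b$. Hence $F=O(t/t_b^2)$.

*Rule 7.* If $a=U_i(q,z)$, then $R_i(q,z)$ is the only candidate on the line $ab$. Let $a=W_i(q)$. At every candidate abscissa, the vertical gap between the lines $az$ and $S_i(q)z$ is $\Theta(|\sigma_z|t_W)$. Candidates on the latter line have $F=\Theta(\sigma_z^2t_W^2/t)=O(1/t_b)$, and the rightmost of them is $R_i(q,z)$. By (3) and $t\ge Mt_W$, every other candidate of color $\chi$ has $\eta=\Omega(|\sigma_z|t)$. Its value $F=\Omega(\sigma_z^2t)$ is larger. □

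From now on $M\ge1000$ is a fixed integer for which Lemma 1 holds.

### 3.3. Reliability under arbitrary update orders

The *chain* consists of the columns

$$x_0,a_0,r_0,\;x_1,a_1,r_1,\;\dots,\;x_{m-1},a_{m-1},r_{m-1},\;x_m,a_m.$$

We identify a column with its current point. Initially

$$x_i=S_i(q_i),\qquad a_i=W_i(q_i),\qquad r_i=R_i(q_i,x_{i+1}), \tag{5}$$

where $q_0=0$, $q_1=q_{\rm in}$ and $q_i=f_i$ for $i\ge2$. The ends $x_0$ and $a_m$ are held fixed. An update sends any other column to the winner between its neighbors. The analysis below shows that one of rules 1–8 always applies.

**Definition 3.** A level $1\le i<m$ is *passive* if

- $x_{i+1}$ is an $S$ point;
- $a_i$ is an $I$ point of level $i$, or is $W_i(q)$ or $U_i(q,x_{i+1})$ for some noncall state $q$;
- $r_i$ is a $J$ point of level $i$, or is $R_i(q',x_{i+1})$ for some noncall state $q'$.

It is *at state* $s$ if, in addition, $x_i=S_i(s)$ and $a_i$ has abscissa $t_{i,2s}$. Level $m$ is at $f_m$. The tail of level $i$ is *at rest* if every level $j>i$ is at a final state.

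We use the following observation repeatedly.

**(P)** *Let level $i$ be passive, with its tail at rest. Let $x_i$ be an $E$ or $E^*$ point of level $i$, or $S_i(q)$ with $q$ not a call state. Then updates to the right of $x_i$ preserve these conditions and the final states in the tail.*

Indeed, for $j>i$, rule 1 keeps $x_j$ in place, and for $i<j<m$, rule 5 sends $a_j$ to the $W$ point of its final state. Rules 7 and 8 keep each $r_j$, $j\ge i$, in the required form. Rules 4–6 do the same for $a_i$.

**Lemma 2.** *Under every order, the chain started in (5) makes at least as many moves as the program makes steps, and does so before $a_0$ moves. If the word is rejected, $a_0$ never moves. If it is accepted, $a_0$ eventually moves to $U_0(0,S_1(f^+))$ and stays there.*

**Proof.** We prove the following claim by downward induction on $i$, $1\le i<m$.

*Suppose that level $i$ is at a read state $q$, with its tail at rest, and that $\mathrm{Run}(i,q)$ on these final states makes no call at level $m-1$. Suppose that $r_{i-1}$ remains a left point allowed in rule 1. Then $x_i$ visits exactly the $S$ points of the successive level-$i$ states of this run. When it reaches the final one, levels $i,\dots,m$ are at the states left by the run. Each step accounts for a separate move.*

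By rule 1, $x_i$ stays at $S_i(s)$ as long as $a_i$ has abscissa $t_{i,2s}$. We follow the run one step at a time.

*A read step.* Let $z=x_{i+1}=S_{i+1}(f)$. By (P), level $i$ stays passive and its tail stays at rest. The next update of $a_i$ sends it to $U_i(q,z)$ if $r_i=R_i(q,z)$, and to $W_i(q)$ otherwise. In the second case it waits there until rule 7 sends $r_i$ to $R_i(q,z)$, and it then moves to $U_i(q,z)$.

Both $a_i$ and $r_i$ now stay in place until $x_i$ moves to $S_i(\mathrm{next}(q,f))$. At that moment level $i$ is at $\mathrm{next}(q,f)$, with its tail at rest. If this state is final, we are done. If it is a read state, we repeat the argument. This covers the base case $i=m-1$.

*A call step.* A call state $c$ is always reached by a read step. So $i+1<m$, and we have $x_i=S_i(c)$, $a_i=U_i(q,z)$, $r_i=R_i(q,z)$ and $x_{i+1}=z=S_{i+1}(f)$. Since $f$ is final, no $I$ point has abscissa $t_{i+1,2f}$. Hence $a_{i+1}$ is a $W$ or $U$ point.

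Write $q'=\mathrm{next}(c)$, $E=E_{i+1}(c)$ and $E^*=E^*_{i+1}(c)$. The following moves occur in this order.

| Move | Column | New point | Rule |
|---|---|---|---|
| 1 | $a_i$ | $W_i(c)$ | 5 |
| 2 | $r_i$ | $R_i(c,z)$ | 7 |
| 3 | $x_{i+1}$ | $E^*$ | 2 |
| 4 | $a_{i+1}$ | $I_{i+1}(c)$ | 6 |
| 5 | $x_{i+1}$ | $E$ | 3 |
| 6 | $r_i$ | $R_i(c,E)$ | 7 |
| 7 | $a_i$ | $U_i(c,E)$ | 4 |
| 8 | $x_i$ | $S_i(q')$ | 1 |
| 9 | $a_i$ | $W_i(q')$ | 5 |
| 10 | $r_i$ | $R_i(q',E)$ | 7 |
| 11 | $x_{i+1}$ | $S_{i+1}(\mathrm{start}(c))$ | 1 |

We check that no other update interferes.

- Between moves 1 and 7, $a_i$ waits, because $E$ is the only trigger of $c$. After move 9 it waits again, because $E$ is not a trigger of $q'$.
- By rule 7, the only unlisted move of $r_i$ is to $R_i(c,E^*)$, between moves 3 and 5. This changes the winner of neither neighbor.
- From move 2 to move 10, $r_i$ has the form $R_i(c,\cdot)$. So $x_{i+1}$ obeys rule 2 before move 4 and rule 3 afterwards. Outside this interval it obeys rule 1.
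- The columns to the right of $x_{i+1}$ are covered by (P) for level $i+1$. In particular, $a_{i+1}$ is a $W$ or $U$ point until move 4. Rule 6 then keeps it at $I_{i+1}(c)$ through move 11.

After move 11, level $i+1$ is at $\mathrm{start}(c)$ with its tail at rest. While $x_{i+1}$ visits nonfinal $S$ points, rules 5 and 7 keep $a_i$ at $W_i(q')$ and $r_i$ among the points $R_i(q',\cdot)$. The induction hypothesis therefore applies, and $x_{i+1}$ eventually reaches a final point $z'$. The tail of level $i$ is then at rest in the correct states. The next update of $r_i$ sends it to $R_i(q',z')$. Level $i$ is now at the read state $q'$, and we continue as before. This proves the claim.

Finally, $r_0$ always has the form $R_0(0,\cdot)$, so the claim applies to level 1. After the run, rule 1 and (P) keep levels $1,\dots,m$ at their final states. The only trigger of state $0$ is $S_1(f^+)$, and rules 4, 5 and 7 give the assertions about $a_0$. □

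**Remark 2.** Moves 3–5 make the caller wait until the barrier $a_{i+1}$ has been drawn back. Without this acknowledgment, an order that postpones the update of $a_{i+1}$ could skip the call.

## 4. Application to the TSP

### 4.1. The planar instances

The chain leaves most of its points unused, whereas the network has as many columns as cities. We store the surplus columns in pairs at a distant depot. Sending one member of a pair to the chain would save the penalty $pd_c$ but add almost $d_c$ to the length. For $p<1$, the pairs therefore stay where they are until the chain releases them.

**Theorem 1.** *For each program there is a constant $\kappa$ with the following property. Given an admissible word of length $m$ and an integer $n\ge\kappa m$, one can compute in time polynomial in $n$ a set of $n$ distinct planar cities, with integer coordinates of $O(n)$ bits, and an initial state. For every $p\in[2^{-n},1-2^{-n}]$ and every order,*

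(i) *$\mathcal N_1$ makes at least as many moves as the program makes steps;*

(ii) *the stable state reached is a tour if and only if the word is accepted.*

**Proof.** Constants now depend on the program, and $o(1)$ refers to $n\to\infty$. We take $\kappa$ large enough for all estimates below.

*The chain cities.* Map each point $(t,y)$ of Section 3 to the city $(s,\varepsilon h)$, where $s=1/t$ and $h=y/t$. The fractional parts of the heights $y$ belong to a finite set of rationals that does not depend on $m$. So all $s$ and $h$ have a common denominator $T=2^{O(m)}$. For two cities with $s>s'$,

$$d=s-s'+\frac{\varepsilon^2}{2}\,\frac{(h-h')^2}{s-s'}+O(\varepsilon^42^{O(m)}),$$

$$\frac{(h-h')^2}{s-s'}=\frac{y^2}{t}-\frac{y'^2}{t'}+\frac{(y-y')^2}{t'-t}.$$

When $t_a<t_z<t_b$, the terms $s-s'$ and $y^2/t-y'^2/t'$ cancel in the detour, leaving

$$\delta(a,z,b)=\tfrac12\varepsilon^2F(a,z,b)+O(\varepsilon^42^{O(m)}).$$

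If $z\ne a,b$ and $t_z\notin(t_a,t_b)$, then $\delta(a,z,b)\ge\varepsilon/T-\varepsilon^22^{O(m)}$.

The values of $F$ are rationals of $O(m)$ bits. Choose $\varepsilon=2^{-\lambda m}$ for a large integer constant $\lambda$. Each winner in Lemma 1 is then the unique chain city of least Euclidean detour, apart from $a$ and $b$ themselves.

The images of $S_0(0)$ and $W_0(0)$ are $G=(2,0)$ and $G'=(1,0)$. Let $K$ be the set of all other chain cities. For large $\lambda$, it has three properties:

- it lies within distance $0.002$ of the origin;
- any two of its cities are at least $100\varepsilon^2$ apart;
- the line through any two of its cities is vertical or within $1^\circ$ of horizontal.

*The depot.* Let $g=O(m)$ be the number of chain cities. State (5) leaves $\mu=g-(3m+2)\ge2$ of them vacant. Put $k=n-g-2$, so that $k>\mu$ for large $\kappa$. With $e=(\frac45,\frac35)$, $e'=(-\frac35,\frac45)$ and $\Delta=4^n$, add the *depot cities*

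$$C_*=\Delta e-\varepsilon^2e',\qquad C_j=\Delta e+je'\quad(0\le j\le k).$$

There are now $n$ cities. Scaling does not change the dynamics, and clearing denominators gives integers of $O(n)$ bits. We continue to use the unscaled coordinates.

The initial state consists of the chain (5), followed cyclically by

$$C_*,\;C_0,\;C_1,C_1,\;\dots,\;C_\mu,C_\mu,\;C_{\mu+1},\dots,C_k. \tag{6}$$

This uses $3m+2+(k+2)+\mu=n$ columns.

*Cost estimates.* For a chain city $z$ and a depot city $C$,

$$d(z,C)=\Delta-\langle z,e\rangle+O(n^2/\Delta).$$

The diameter is thus between $\Delta-2$ and $\Delta+1$, whence

$$2^n\le A\le2\Delta-2^n. \tag{7}$$

Regard the chain cities and the depot cities as two *sides*. In every state below, each column has a neighbor on its own side, so its detour is at most $2n<A$. A column that is alone on its city therefore never moves to an occupied city. A member of one of the adjacent pairs in (6) has cost exactly $A$. As the old winner, it never moves to an occupied city either. Hence **all moves go to vacant cities**, and the only repetitions are surviving pairs from (6).

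If both neighbors of a column are on its own side, a city on the other side costs at least $2\Delta-O(n)>A$. Such a column does not change sides.

Now let one neighbor be a chain city $a$ and the other a depot city $C$. The detour through a depot city $C'$ is $d(C,C')+o(1)$. The detour through a chain city $z$ is $|z-a|-\langle z-a,e\rangle+o(1)$, which has the following values to within $0.01$.

| | $z\in K$ | $z=G'$ | $z=G$ |
|---|---|---|---|
| $a\in K$ | $0$ | $0.2$ | $0.4$ |
| $a=G'$ | $1.8$ | | $0.2$ |
| $a=G$ | $3.6$ | $1.8$ | |

For distinct $a,z\in K$, the angle $\theta$ between $z-a$ and $C-a$ exceeds $30^\circ$. Consequently

$$\delta(a,z,C)\ge(1-\cos\theta)\,d(a,z)\ge d(a,z)/10\ge10\varepsilon^2. \tag{8}$$

*First stage: before $x_0$ moves.* We check inductively that the depot columns and $a_m$ stay fixed, so that all vacant cities lie in $K\cup\{G'\}$.

- A depot column with two depot neighbors stays, since its side has no vacancy.
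- The column at $C_*$ has cost at most $2\varepsilon^2$. It stays by (8) and the table.
- The column at $C_k$ has cost $1+o(1)$, while every vacant city costs at least $1.79$.
- Let $s\le0.001$ be the first coordinate of the city $x_m$. The column $a_m$ has cost at most $3s$. Every vacant city has first coordinate at least $Ms$, so $a_m$ stays by (8) and the table.

The columns of the chain have increasing $t$. So all candidates in (2) for an inner column are vacant, except its own city. These columns therefore follow Lemma 1.

While $a_0=G'$, the column $x_0$ also stays: its cost is about $0.2$, against about $1.8$ for a vacant city. Lemma 2 now proves (i).

If the word is rejected, $a_0$ never moves. The pairs in (6) survive, and the stable state is not a tour.

If the word is accepted, $a_0$ moves into $K$. At least $\mu-1\ge1$ vacancies remain in $K$. By the first row of the table, $x_0$ moves into $K$ at its next update.

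*Second stage: after $x_0$ moves.* We claim that the cyclic state always has the form

$$C_*,\;C_0,\;(\text{cities }C_j,\ j\ge1),\;\pi,\;(\text{cities of }K), \tag{9}$$

where $\pi$ is empty, $(G')$ or $(G,G')$, and $\pi$ is nonempty only if $K$ has no vacancy. Chain cities are never repeated, so at least $k+2$ columns are in the depot. We consider each kind of column.

- A column in $K$ has cost at most $0.01$. Every vacant city outside $K$ costs at least $0.19$, so the column remains in $K$.
- The column at $C_*$ stays as before, since a vacant depot city costs at least $1-o(1)$. The column at $C_0$ has cost zero and stays.
- A column of $\pi$ has cost at most $0.21$. Every vacant city costs at least $0.39$, so it stays.
- Any other column with two depot neighbors remains in the depot.
- The last depot column has cost at least $1-o(1)$, because it belongs to a pair or is at distance at least 1 from its depot neighbor. Every vacant depot city also costs at least $1-o(1)$. By the table, this column moves into $K$ if $K$ has a vacancy. Failing that, it moves to $G'$ if vacant, and then to $G$ if vacant. Otherwise it remains in the depot.

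Thus (9) is preserved, and a stable state has no vacant chain city. If a depot city were vacant, some pair would survive. One of its members could then lower its cost from $A$ to at most $2n$. So the stable state is a tour, which proves (ii). □

### 4.2. Iteration bounds

**Theorem 2.** *There is a constant $\gamma>0$ such that, for every sufficiently large $n$, there are $n$ distinct planar cities with integer coordinates of $O(n)$ bits and an initial state with the following property. For every $p\in[2^{-n},1-2^{-n}]$ and every order, $\mathcal N_1$ needs at least $2^{\gamma n}$ iterations to become stable, and it ends in a tour.*

**Proof.** Take the program with states

$$q_1<c_1<q_2<c_2<q_3<f^+<\bot.$$

The $q_j$ are read states, the $c_j$ are call states, and the last two states are final. Put $q_{\rm in}=q_1$. For $j=1,2$, set

$$\mathrm{next}(q_j,f^+)=c_j,\qquad \mathrm{start}(c_j)=q_1,\qquad \mathrm{next}(c_j)=q_{j+1}.$$

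All other reads lead to $f^+$.

On the word $(f^+)^{m-1}\bot$, each run of a level $i<m-1$ calls level $i+1$ twice, and level $m-1$ makes no call. The word is admissible and accepted, and the run has at least $2^{m-2}$ steps. Apply Theorem 1 with $m=\lfloor n/\kappa\rfloor$. An iteration contains at most $n$ moves, so at least $2^{m-2}/n$ iterations are needed. □

**Remark 3.** Every finite sequence of columns begins some order. The lower bound therefore covers random and adaptive choices of the column, including steepest descent. The first stage of the proof of Theorem 1 uses only (7) at each update. So the lower bound also holds if $p$ varies within the stated interval during the run.

**Remark 4.** Theorem 2 matches the energy argument of [15, Theorem 4] up to the constant in the exponent. Fix a rational $p\in(0,1)$, and let the coordinates be integers of absolute value at most $X$. The energy lies between $0$ and $O(n^2X)$. After the denominator of $p$ is cleared, the gain of a move is a nonzero integer combination of at most five square roots of integers. Its algebraic norm has absolute value at least 1, so the gain is at least $(nX)^{-O(1)}$. There are thus at most $(nX)^{O(1)}$ moves. For $X=2^{Cn}$ with $C$ a large constant, the worst-case number of iterations in the cyclic order is $2^{\Theta(n)}$. For $p\ge1$, it is one.

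### 4.3. Validity of the stable state

**Theorem 3.** *Fix a rational $p\in(0,1)$. Given distinct planar cities with integer coordinates in binary and a column-feasible initial state, it is PSPACE-complete to decide whether $\mathcal N_1$, updated cyclically, converges to a tour. Hardness holds on inputs for which the answer is the same under every order.*

**Proof.** Comparing two costs (1) involves a bounded number of square roots and can be done in polynomial time. Simulating the network therefore takes polynomial space.

For hardness, fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Encode its configurations in the standard way, as words of polynomial length $\ell$ over a fixed alphabet $\Sigma$. One machine step replaces each symbol $\beta$ by $\varphi(\alpha,\beta,\beta')$, where $\alpha$ and $\beta'$ are its neighbors and $\#$ stands for a missing neighbor. We may assume that halting configurations are fixed, and that such a configuration is accepting exactly when its first symbol is $\mathsf{yes}$.

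Our program has the final states $\Sigma\cup\{\#,f^-,f^+\}$ and two further groups of states.

The first group performs one machine step. On reading $\#$, the read state $P(\alpha,\beta)$ leads to the final state $\varphi(\alpha,\beta,\#)$. On reading $\beta'\in\Sigma$, it leads to a call state $P'(\alpha,\beta,\beta')$ with start state $P(\beta,\beta')$. This call is followed by a read state $P''(\alpha,\beta,\beta')$, which always leads to $\varphi(\alpha,\beta,\beta')$.

The second group doubles. It has read states $q_1=q_{\rm in},q_2,q_3$, and call states $c_j(f)$ for $j=1,2$ and $f\in\Sigma\cup\{f^-,f^+\}$. Set

$$\mathrm{next}(q_j,f)=c_j(f),\qquad \mathrm{next}(c_j(f))=q_{j+1},$$

$$\mathrm{start}(c_j(f))=\begin{cases}q_1,&f\in\{f^-,f^+\},\\ P(\#,f),&f\in\Sigma.\end{cases}$$

The state $q_3$ leads to $f^+$ on reading $f^+$ or $\mathsf{yes}$. All unspecified reads lead to $f^-$. The relation $\mathrm{next}$ is acyclic, so the states can be numbered as Definition 2 requires.

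Let $\omega$ be the initial configuration, and choose $b=O(\ell)$ with $2^b\ge|\Sigma|^\ell$. The word $(f^-)^b\,\omega\,\#$ is admissible. On it, the program performs $2^b$ machine steps, by which time the machine has halted. The last reads at levels $b,b-1,\dots,1$ carry the answer to level 1. So the word is accepted exactly when the machine accepts, and Theorem 1 completes the reduction. □

## 5. Conclusion

The bound $d_c$ of Xu et al. is a sharp threshold for the worst-case convergence time of $\mathcal N_1$ on planar TSPs. With penalty at least $d_c$, one pass through the columns suffices. With any fixed positive fraction of $d_c$ below one, there are states from which every update order takes exponential time. For a rational fraction, the validity of the outcome from a given state is PSPACE-complete to decide.

The examples use exponentially large coordinates, which Remark 4 shows to be necessary for an exponential bound. They also use prescribed initial states, whereas the experiments in [15] start from random ones. We leave open whether a planar instance can be slow from a random initial state, and whether cities on a line already suffice.
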